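# Exact $T$-optimal designs for discrimination between polynomial models of high degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the $T$-optimality criterion of Atkinson and Fedorov concerns approximate designs, which must be rounded before they can be run. We study the exact problem of placing $N$ observations in $[-1,1]$ to discriminate between polynomial models of degrees $n-s$ and $n$. For every fixed $s$ we determine its optimal value with relative error $O(n^{-1/2}\log^{3/2}n)$, uniformly in the coefficients and in $N\ge n+1$, and we construct designs attaining this accuracy. The answer is given by an extremal problem of Szegő type over integer-valued weights. The optimal replication numbers arise by rounding a polynomial of degree less than $s$ at the logarithmic means of consecutive integers. The limit is also found for all smaller sample sizes at which discrimination is possible. For $s\ge2$ and almost all coefficients, every rounding of the approximate $T$-optimal design is asymptotically suboptimal when $N/n$ has a finite limit. If this limit is large, the best rounding loses twice as much efficiency as necessary.

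## 1. Introduction

An experiment that is to decide between two regression models should make the lack of fit of the wrong model large. Atkinson and Fedorov (1975) turned this requirement into the $T$-optimality criterion, and Dette and Titoff (2009) developed its relation to uniform approximation. For polynomials of degrees $n-2$ and $n$, Dette, Melas and Shpilev (2012) found the optimal designs in closed form when the ratio $b$ of the coefficients of $x^{n-1}$ and $x^n$ satisfies $|b|\le n\tan^2(\pi/2n)$. Later work treats robust criteria and Fourier models [Dette, Melas and Shpilev (2013, 2017)] and computation by semidefinite programming [Yue, Vandenberghe and Wong (2019)].

These results concern probability measures, whose weights have to be rounded to multiples of $1/N$. This does little harm if $N$ is much larger than the number of support points [Pukelsheim and Rieder (1992)]; for small samples see Imhof, López-Fidalgo and Wong (2001). It leaves open which experiment is best when only a few observations per parameter are available. Analytical results on exact designs for polynomial regression mostly concern the $D$-criterion or low degrees; see Gaffke and Krafft (1982) and Gaffke (1987). The theory for large degrees initiated by Kiefer and Studden (1976) deals with approximate designs.

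Table 1 shows what is at stake. For small $b$ a third of the information is lost by rounding, although $n+1$ suitably placed observations lose almost nothing.

**Table 1.** *Limiting efficiencies, as $n\to\infty$, for the degrees $n-2$ and $n$, relative to the approximate $T$-optimal design (see Example 5.1).*

| $b$ | $0+$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| Best rounding, $N=n$ or $n+1$ | 0.667 | 0.669 | 0.680 | 0.714 | 0.800 | 0.909 |
| Exact optimum, $N=n$ | 0.736 | 0.736 | 0.739 | 0.764 | 0.858 | 0.947 |
| Exact optimum, $N=n+1$ | 1.000 | 0.852 | 0.762 | 0.764 | 0.858 | 0.947 |

The present paper solves the exact problem asymptotically in the degree, for any fixed difference $s$ of the degrees, any coefficients and any sample size. We are not aware of an earlier result of this kind, even for $s=1$. Section 2 introduces and solves a limit problem. The main result is Theorem 3.1, and Section 4 covers the smallest sample sizes. Section 5 contains the comparison with rounding. Two lemmas linking designs with analytic functions are proved in the Appendix.

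## 2. The exact $T$-optimal design problem and its limit

Observations on $[-1,1]$ are uncorrelated with common variance. The smaller model is the space $\mathcal P_{m-1}$ of polynomials of degree at most $n-s$, which has $m=n-s+1\ge1$ parameters. The larger model is a fixed polynomial of degree $n$. In terms of the Chebyshev polynomials $T_l(\cos\theta)=\cos l\theta$ we write it as
$$
\eta(x)=\sum_{l=0}^{s-1}a_lT_{m+l}(x)+p_0(x),\qquad p_0\in\mathcal P_{m-1},\quad a_{s-1}\ne0,
$$
and we put $a_l=0$ for $l\ge s$. The case of Dette, Melas and Shpilev (2012) is $s=2$ with $a$ proportional to $(2b,1)$.

An exact design $\xi$ takes $N_i\ge1$ observations at distinct points $x_i$, where $\sum N_i=N$. It is $T$-optimal if it maximizes
$$
\Delta(\xi)=\min_{p\in\mathcal P_{m-1}}\sum_iN_i\bigl(\eta(x_i)-p(x_i)\bigr)^2 ,
$$
which is proportional to the noncentrality parameter of the lack-of-fit test. We denote the maximum by $\Delta_N$. It is positive exactly when $N\ge m+1$. The optimal value for approximate designs is $R=\min_p\|\eta-p\|_\infty^2$, and the *efficiency* of $\xi$ is $\Delta(\xi)/(NR)$.

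A nonzero vector $\beta$ is a *contrast* if $\sum\beta_ip(x_i)=0$ for all $p\in\mathcal P_{m-1}$. By the Cauchy–Schwarz inequality,
$$
\Delta(\xi)=\max_\beta\frac{(\sum_la_lg_l)^2}{V},\qquad g_l=\sum_i\beta_iT_{m+l}(x_i),\qquad V=\sum_i\frac{\beta_i^2}{N_i}.\tag{2.1}
$$
The maximum is attained at $\beta_i=N_ir(x_i)$, where $r=\eta-p$ is the least squares residual.

**Theorem 2.1.** *For $N\ge m+1$ an exact $T$-optimal design exists. Every such design has at most $n+1$ support points. Its residual $r$ vanishes at none of them, and $r'$ vanishes at those in $(-1,1)$.*

*Proof.* As a function of the $N$ locations, $\Delta$ is an infimum of continuous functions, so it attains its maximum. Whenever $\Delta>0$ there are at least $m+1$ distinct points, and the fit is unique and depends smoothly on the locations.

An observation with zero residual can be deleted without changing the fit or $\Delta$. Using it instead to repeat an observation with nonzero residual increases $\Delta$ strictly. Hence $r(x_i)\neq0$. The derivative of $\Delta$ with respect to one location $x$ is $2r(x)r'(x)$, so the interior support points are among the at most $n-1$ zeros of $r'$. $\square$

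We now define the limit problem. Write $\langle\varphi\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}\varphi\,d\theta$. For a function $G$ in the Hardy space $H^2$ of the unit disc, $G_l$ is its $l$th Taylor coefficient and $\|G\|^2=\langle|G(e^{i\theta})|^2\rangle$. For an even weight $k>0$, with $k$ and $\log k$ integrable, put
$$
\gamma_j(k)=\langle\cos(j\theta)\log k\rangle,\qquad D(z)=\exp\Bigl(\frac{\gamma_0}{2}+\sum_{j\ge1}\gamma_jz^j\Bigr).
$$
Thus $D$ is the Szegő function of $k$, and $|D|^2=k$ on the circle [Szegő (1975), Chapter X]. Define
$$
P(z)=P^{k}(z)=\sum_{j=0}^{s-1}\Bigl(\sum_ia_{i+j}D_i\Bigr)z^j,\qquad F(k)=\|P^k\|^2 .
$$
For $c\ge1$ the limit problem is
$$
\Psi(c)=\sup\{F(k):\ k\text{ even, with values in }\{1,2,\dots\},\ \langle k\rangle\le c\}.\tag{2.2}
$$

For every power series $Q$ we have $\sum a_l(DQ)_l=\sum P_jQ_j$. Consequently, if $k\ge1$ and $G\in H^2$,
$$
\Bigl|\sum_la_lG_l\Bigr|^2\le F(k)\,\bigl\langle|G|^2/k\bigr\rangle,\tag{2.3}
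$$
with equality exactly when $G$ is a multiple of $DP$.

The value $F(k)$ is a smooth positive function of $\gamma=(\gamma_0,\dots,\gamma_{s-1})$. From $\partial D/\partial\gamma_0=D/2$ and $\partial D/\partial\gamma_j=z^jD$ we obtain
$$
\nabla F(\gamma(k))\cdot\bigl(\gamma(k')-\gamma(k)\bigr)=\bigl\langle|P^k|^2\log(k'/k)\bigr\rangle.\tag{2.4}
$$

Let $\lambda$ be the spectral norm of the Hankel matrix $H=(a_{i+j})_{i,j=0}^{s-1}$. Let $v$ be a unit eigenvector for an eigenvalue $\pm\lambda$, identified with the polynomial $v(z)=\sum v_jz^j$. Then
$$
\max\{\lfloor c\rfloor|a|^2,\ (c-1)\lambda^2\}\le\Psi(c)\le c\lambda^2\le cs|a|^2 .\tag{2.5}
$$
Indeed, $F(k)\le\lambda^2\|D\|^2=\lambda^2\langle k\rangle$. The lower bounds follow from $k=\lfloor c\rfloor$, and from (2.3) with $G=v^2$ and $k=1+\lfloor(c-1)|v|^2\rfloor$.

Finally, let $L_j=1/\log(1+1/j)\in(j,j+1)$ be the logarithmic mean of $j$ and $j+1$. For $q\ge0$ define
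$$
[q]=\min\{j\ge1:\ q\le L_j\}.
$$
This rounding rule is known in the theory of apportionment [Theil and Schrage (1977)]. The integer $[q]$ maximizes $q\log j-j$ over $j\geq 1$, uniquely unless $q$ is one of the $L_j$.

**Theorem 2.2.** *The supremum in (2.2) is attained. Write $c=\kappa+\alpha$ with $\kappa=\lfloor c\rfloor$.*

*(a) If $s=1$, then $\Psi(c)=a_0^2\kappa^{1-\alpha}(\kappa+1)^\alpha$. Every even $k$ with values in $\{\kappa,\kappa+1\}$ and mean $c$ is a maximizer.*

*(b) If $s\ge2$, every maximizer satisfies, almost everywhere and for some $t>0$,*
$$
k(\theta)=\bigl[\,t\,|P^k(e^{i\theta})|^2\,\bigr],\qquad\langle k\rangle=c.\tag{2.6}
$$
*Any sequence of even, positive, integer-valued $k_\nu$ with $\limsup\langle k_\nu\rangle\le c$ and $\liminf F(k_\nu)\ge\Psi(c)$ has a subsequence converging in measure to a maximizer.*

*Proof.* Let $\Gamma\subset\mathbb R^s$ consist of all limits of $\gamma(k_\nu)$ along sequences of such integer weights with $\limsup\langle k_\nu\rangle\le c$. This set is compact. It is also convex, as one sees by alternating between two weights on increasingly fine partitions.

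Let $\gamma^*=\lim\gamma(k_\nu)$ maximize $F$ on $\Gamma$, and let $P$ be the corresponding polynomial. By convexity and (2.4),
$$
\langle|P|^2\log k\rangle\le\lim_\nu\langle|P|^2\log k_\nu\rangle\tag{2.7}
$$
for every $k$ admitted in (2.2).

Suppose that $|P|^2$ is not constant. Then the mean of $[t|P|^2]$ increases continuously from $1$ to $\infty$ with $t$. Choose $t>0$ so that $k^*=[q]$, with $q=t|P|^2$, has mean $c$. By (2.7), the nonnegative functions
$$
(q\log k^*-k^*)-(q\log k_\nu-k_\nu)
$$
have means tending to zero. The pointwise maximizer is unique almost everywhere, so $k_\nu\to k^*$ in measure. Since $\log k_\nu$ is bounded in $L^2$, we get $\gamma^*=\gamma(k^*)$. In particular $\max_\Gamma F=\Psi(c)$, and the assertions of (b) follow in this case.

Suppose next that $|P|^2$ is constant. The coefficient $P_{s-1}=a_{s-1}e^{\gamma_0^*/2}$ is nonzero, so $P=P_{s-1}z^{s-1}$ and $F(\gamma^*)=a_{s-1}^2e^{\gamma^*_0}$. By concavity of the logarithm,
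$$
\gamma_0\le(1-\alpha)\log\kappa+\alpha\log(\kappa+1)\quad\text{on }\Gamma,
$$
with equality for the weights described in (a). Since always $F\ge a_{s-1}^2e^{\gamma_0}$, all these weights are maximizers and have a monomial $P^k$. This proves (a).

If $s\ge2$ and $\alpha>0$, take such a weight that is monotone on $[0,\pi]$, together with its reflection $k(\pi-\theta)$. They have opposite nonzero values of $\gamma_1$, so $P_{s-2}=e^{\gamma_0/2}(a_{s-2}+a_{s-1}\gamma_1)$ cannot vanish for both. Hence $c$ is an integer, and the argument for nonconstant $|P|^2$ applies with $q\equiv c$. $\square$

By (2.6), the problem (2.2) reduces to a search over the direction of the vector $P\in\mathbb R^s$. There are $s-1$ free parameters, whatever the degree and the sample size.

## 3. Exact $T$-optimal designs for $N\ge n+1$

Put $c=N/m$, $\tau=m^{-1/2}$ and $\varepsilon=m^{-1/2}(\log m)^{3/2}$. For $n+1\le N\le m^{3/2}$ and large $m$ we define a design $\xi_N^*$ in four steps.

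1. *Weight.* Take a maximizer $k$ of (2.2), of the form (2.6) if $s\ge2$, and two-valued and monotone on $[0,\pi]$ if $s=1$. Let $D$ and $P$ belong to $k$.

2. *Smoothing.* Choose $\rho\in\{e^{-4\tau},e^{-8\tau},\dots,e^{-4s\tau}\}$ such that $P$ has no zero with $\rho e^{-2\tau}<|z|<\rho e^{2\tau}$. This is possible because $P$ has only $s-1$ zeros. Let $G(z)=D(\rho z)P(\rho z)$, and let $d\le s-1$ be its number of zeros in the unit disc.

3. *Support.* Take $x_i=\cos\theta_i$, $i=0,\dots,m+d$, where
$$
\psi(\theta_i)=i\pi,\qquad\psi(\theta)=m\theta+\arg\frac{G(e^{i\theta})}{G(1)} ,\tag{3.1}
$$
and the argument is continuous and vanishes at $\theta=0$.

4. *Replications.* Start with $N_i=k(\theta_i)$. While the total exceeds $N$, remove an observation from a point with the largest $N_i$. Add any missing observations at arbitrary support points.

For $N>N'=\lfloor m^{3/2}\rfloor$, multiply the replication numbers of $\xi^*_{N'}$ by $(N-n-1)/N'$, round upward and add any missing observations.

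**Theorem 3.1.** *For each $s\ge1$ there are constants $C$ and $m_0$ such that, for all $m\ge m_0$, all $a$ and all $N\ge n+1$,*
$$
(1-C\varepsilon)\,m\Psi(N/m)\le\Delta(\xi_N^*)\le\Delta_N\le(1+C\varepsilon)\,m\Psi(N/m).
$$

The proof rests on two lemmas. The first turns an analytic function into a contrast. It is a variant of the Bernstein–Szegő quadrature construction.

**Lemma 3.1.** *Let $G$ be analytic on $|z|\le e^\tau$, with real coefficients and $d\le s-1$ zeros in the unit disc. Suppose that $|G'/G|\le C_0m^{1/2}\log m$ for $e^{-\tau}\le|z|\le e^\tau$. Then $\psi'=m(1+O(\varepsilon))$, and for large $m$ the points (3.1) carry a contrast with*
$$
g_l=G_l+O(\varepsilon)\max_{j\le l}|G_j|\quad(l<s),\qquad|\beta_i|=(1+O(\varepsilon))\frac{|G(e^{i\theta_i})|}{m}.
$$
*At the two endpoints the last expression is to be halved. The constants depend only on $s$ and $C_0$.*

The second lemma goes in the opposite direction and assumes no regularity of the support. Given a contrast, let $z_1,\dots,z_M$ be the distinct points $e^{\pm i\arccos x_i}$ in cyclic order. Give $z_j$ the mass $\mu_j=\beta_i/2$ if it comes from an interior point $x_i$, and $\mu_j=\beta_i$ if $x_i=\pm1$.

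Divide the circle into $M$ equal arcs $I_j$ in the same cyclic order, so that conjugate points have conjugate arcs and points in the open upper half plane have arcs in the upper half plane. Let $Y$ be the step function equal to $M|\mu_j|$ on $I_j$.

**Lemma 3.2.** *Fix $K\ge s$. Let $\beta$ be a contrast on at most $m+K$ points, with all $\beta_i\ne0$ and $\sum|\beta_i|=1$. For large $m$ there is a bounded analytic function $G$ on the disc such that*
$$
|G|\le\max(Y,1/m)\ \text{ a.e. on the circle},\qquad|G_l-g_l|\le C\varepsilon\quad(0\le l\le K).
$$
*If $\max_{l\le K}|g_l|\ge1/m$, then each $z_j$ lies within distance $C(\log m/m)^{1/2}$ of $I_j$. The constants depend only on $K$.*

*Proof of Theorem 3.1.* Normalize $|a|=1$, so that $c/2\le\Psi(c)\le sc$. All constants depend only on $s$.

Consider a design with $N$ observations at no more than $n+1$ points. Multiplying its replication numbers by $(N''-n-1)/N$ and rounding upward gives a design with at most $N''$ observations, whose criterion is at least $(N''-n-1)/N$ times the old one. By Theorem 2.1, the ratio $\Delta_N/N$ therefore varies only by a factor $1+O(\tau)$ for $N\ge\lfloor m^{3/2}\rfloor$. By (2.5) the same is true of $\Psi(c)/c$. So it suffices to treat $c\le m^{1/2}$.

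*Upper bound.* Let $\xi$ be optimal, and let $\beta$ attain (2.1) with $\sum|\beta_i|=1$. Then $NV\ge1$ by the Cauchy–Schwarz inequality. By Theorem 2.1, Lemma 3.2 applies with $K=s$, and $2m\le M\le2m+2s$.

Let $k_\xi$ equal $N_i$ on the two arcs belonging to an interior point $x_i$, and $2N_i$ on the arc belonging to an endpoint. This weight is even and integer-valued, and
$$
\langle k_\xi\rangle=2N/M\le c,\qquad\langle Y^2/k_\xi\rangle=MV/2 .\tag{3.2}
$$
Lemma 3.2 and (2.3) give
$$
\Bigl|\sum a_lg_l\Bigr|\le F(k_\xi)^{1/2}\bigl(MV/2+m^{-2}\bigr)^{1/2}+C\varepsilon .
$$
Dividing by $V^{1/2}\geq N^{-1/2}$ we obtain
$$
\Delta_N^{1/2}\le\bigl(mF(k_\xi)\bigr)^{1/2}+C\varepsilon N^{1/2}.\tag{3.3}
$$
Since $F(k_\xi)\le\Psi(c)$, the upper bound follows.

*Lower bound.* Let $\operatorname{TV}$ denote total variation on the circle. The weight of step 1 satisfies
$$
\sup k+\operatorname{TV}(k)\le Cc,\qquad\operatorname{TV}(\log k)\le C\log m,\qquad|P|^2\le Ck .\tag{3.4}
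$$
This is clear for $s=1$. For $s\ge2$ write $k=[q]$ as in (2.6). Then $|k-q|\le1$ and $q\le s\langle q\rangle\le s(c+1)$, and $q$ has at most $2s$ intervals of monotonicity. This gives the first two bounds. The third follows from $|P|^2\le s\Psi(c)$ if $c\le2$, and from $|P|^2=q\Psi(c)/\langle q\rangle$ with $\langle q\rangle\ge c-1$ otherwise.

We have $|D'/D|\le\sup(\log k)/(1-|z|^2)$. Together with the choice of $\rho$, this shows that $G$ satisfies the hypotheses of Lemma 3.1. Since $\sum a_l(DP)_l=\Psi(c)$ and $|(DP)_l|\le\|D\|\|P\|\le Cc$, the resulting contrast has
$$
\sum a_lg_l=\Psi(c)(1+O(\varepsilon)).\tag{3.5}
$$

To estimate $V$, put $\varphi=|G|^2/k$, and let $k_\rho$ be the Poisson integral of $k$ at radius $\rho$. Jensen's inequality gives $|D(\rho e^{i\theta})|^2\le k_\rho$. By (3.4) and $c\tau\le1$,
$$
|P(\rho e^{i\theta})|^2\le|P(e^{i\theta})|^2+Cc\tau\le Ck.
$$
Hence $\varphi\le|P(\rho e^{i\theta})|^2+C|k_\rho-k|$. Also $\langle|k_\rho-k|\rangle\le C\operatorname{TV}(k)\,\tau\log m$. It follows that
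$$
\langle\varphi\rangle\le\Psi(c)+Cc\varepsilon,\qquad\sup\varphi\le Cc,\qquad\operatorname{TV}(\varphi)\le\sup\varphi\cdot\operatorname{TV}(\log\varphi)\le Ccm\varepsilon .
$$
The spacings of the $\theta_i$ are $(\pi/m)(1+O(\varepsilon))$. Comparing sums with integrals, we get
$$
\sum_i\frac{\beta_i^2}{k(\theta_i)}\le(1+C\varepsilon)\frac{\Psi(c)}m,\qquad\sum_ik(\theta_i)\le(1+C\varepsilon)N .
$$

Step 4 thus removes at most $C\varepsilon N$ observations. There are at most $n+1$ points, so a point that loses observations keeps at least $\lfloor N/(n+1)\rfloor\ge c/4$ of them. The removals therefore increase $V$ by
$$
\sum_i\frac{\beta_i^2}{k(\theta_i)}\,\frac{k(\theta_i)-N_i}{N_i}\le\frac{Cc}{m^2}\cdot\frac{C\varepsilon N}{c/4}=O\Bigl(\frac{\varepsilon c}m\Bigr).
$$
So $V\le(1+C\varepsilon)\Psi(c)/m$, and (2.1) and (3.5) complete the proof. $\square$

Letting $N\to\infty$ gives $R=\lambda^2(1+O(\varepsilon))$, in agreement with the classical relation $R\to\lambda^2$ [see Gutknecht and Trefethen (1982)]. The best efficiency attainable with $c$ observations per parameter is therefore $\Psi(c)/(c\lambda^2)+O(\varepsilon)$. The proof also describes the optimal designs themselves.

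**Theorem 3.2.** *Fix $s\ge2$ and $a$. Let $m\to\infty$ with $N\ge n+1$ and $N/m\to c<\infty$. For any sequence of exact $T$-optimal designs, the support points in decreasing order satisfy*
$$
\arccos x_i=i\pi/m+O\bigl((\log m/m)^{1/2}\bigr).
$$
*Every subsequence has a further subsequence along which $N_i=k(i\pi/m)$ for all but $o(m)$ indices, where $k$ is a maximizer of the form (2.6).*

*Proof.* We have $(\sum a_lg_l)^2=\Delta_NV\ge\Delta_N/N$, which is bounded away from zero. So the first assertion follows from Lemma 3.2.

Lowering a maximizer to $1$ on a small set shows that $\liminf\Psi(N/m)\ge\Psi(c)$. By Theorem 3.1 and (3.3), $\liminf F(k_\xi)\ge\Psi(c)$. Now apply Theorem 2.2(b), noting that (2.6) has finitely many jumps. $\square$

**Example 3.1.** For $s=1$ the criterion is that of estimating the highest coefficient. The limiting efficiency of the best exact design is
$$
\frac{\kappa^{1-\alpha}(\kappa+1)^\alpha}{\kappa+\alpha},
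$$
a ratio of a geometric and an arithmetic mean. The approximate optimal design has equal weights at its interior points [Studden (1980)], and rounding it gives the harmonic mean in place of the geometric mean. For $c=3/2$ the two efficiencies are $0.943$ and $0.889$.

**Example 3.2.** For $a=(2b,1)$ we have $F=e^{\gamma_0}\{1+(2b+\gamma_1)^2\}$. The optimal number of replications near $x$ is $[\,t(1+y^2+2yx)\,]$. Here $t$ is fixed by the sample size, and $y$ maximizes $F$ within this one-parameter family and satisfies $y=2b+\gamma_1$.

## 4. Exact $T$-optimal designs for $N\le n$

If $m+1\le N\le n$, the larger model cannot be estimated, but the smaller one can still be refuted. In this range a single additional observation can change the limit.

**Theorem 4.1.** *Fix $s$, $a$ and $0\le d\le s-1$, and let $N=m+1+d$. Then*
$$
\lim_{m\to\infty}\frac{\Delta_N}m=\Psi_d:=\sup_G\frac{(\sum a_lG_l)^2}{\|G\|^2},
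$$
*where $G\in H^2$ has real coefficients and at most $d$ zeros in the open unit disc.*

*Proof.* Given such a $G$, choose $\rho<1$ so that $G$ has no zero of modulus $\rho$. Apply Lemma 3.1 to $G(\rho z)$, with at least one observation at each point. Letting $m\to\infty$ and then $\rho\to1$ gives $\liminf\Delta_N/m\ge\Psi_d>0$.

Conversely, take an optimal design with its normalized contrast, and put $g(z)=\sum_{l\ge0}g_lz^l$. For $x=(z+1/z)/2$, the generating function of the Chebyshev polynomials gives
$$
\sum_i\frac{\beta_i}{x-x_i}=\frac{4z^{m+1}g(z)}{1-z^2}.
$$
The left side is a rational function of $x$ of degree at most $N$, and $z\mapsto x$ is injective on the disc. So $g$ has at most $N-m-1=d$ zeros there.

We have $|g_l|\le1$ and $NV\ge1$, and $mV$ is bounded because $\liminf\Delta_N/m>0$. From any subsequence we can thus select one along which $g\to g^\infty$ locally uniformly and $mV\to V_\infty\in[1,\infty)$. Along it,
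$$
\Delta_N/m\to\Bigl(\sum a_lg_l^\infty\Bigr)^2\big/V_\infty .
$$
In particular $g^\infty\not\equiv0$, and by Hurwitz's theorem $g^\infty$ has at most $d$ zeros.

The weight $k_\xi$ is bounded and equals $1$ outside $O(1)$ arcs, so its Szegő function $D$ tends to $1$ coefficientwise. By (3.2), the function of Lemma 3.2 satisfies $\|G/D\|^2\le MV/2+m^{-2}$. Hence $\sum_{l\le K}(g_l^\infty)^2\le V_\infty$ for every $K$. Thus $\|g^\infty\|^2\le V_\infty$, and the limit is at most $\Psi_d$. $\square$

For $s=2$ the supremum has a closed form, with a change of regime at $|b|=1/2$. For $b=0$ it is a known coefficient bound for nonvanishing functions [Hummel, Scheinberg and Zalcman (1977), Brown (1985)].

**Theorem 4.2.** *For $a=(2b,1)$ we have $\Psi_0=2e^{2|b|-1}$ if $|b|\le1/2$, and $\Psi_0=1+4b^2$ otherwise.*

*Proof.* By symmetry assume $b\ge0$. For $b\ge1/2$, the function $2b+z$ has no zero in the open disc and attains the Cauchy–Schwarz bound $1+4b^2$.

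Let $b<1/2$ and let $G$ have no zeros. Replacing $z$ by $-z$ if necessary, we may assume $y=G_1/G_0\ge0$. In the disc, $\log|G|$ is the Poisson integral of its boundary values minus that of a nonnegative singular measure. With $w=1+\cos\theta$, this and Jensen's inequality give
$$
\log G_0^2+y\le\langle w\log|G|^2\rangle\le\log\|G\|^2+\langle w\log w\rangle=\log\|G\|^2+1-\log2 .
$$
Therefore
$$
\frac{(2bG_0+G_1)^2}{\|G\|^2}\le\tfrac12(2b+y)^2e^{1-y}\le2e^{2b-1}.
$$
Equality holds for $G(z)=(1+z)\exp\{-(\tfrac12-b)(1-z)/(1+z)\}$. $\square$

## 5. Comparison with rounded approximate designs

In this section $s\ge2$ and $a$ are fixed, and $\lambda^2$ is a simple eigenvalue of $H^2$. This holds for almost every $a$, and for $s=2$ it means $b\ne0$. Put $w=|v(e^{i\theta})|^2$ and
$$
J(c)=\inf\{\langle w^2/k\rangle:\ k\text{ as in (2.2)}\}.
$$
Let $\Delta_N^{\rm rd}$ be the largest value of $\Delta$ among exact designs on the support of the approximate $T$-optimal design. No rounding procedure can exceed it.

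**Theorem 5.1.** *The function $w$ is positive, and for large $m$ the approximate $T$-optimal design is unique. If $m\to\infty$ with $N\ge m+1$ and $N/m\to c<\infty$, then*
$$
\Delta_N^{\rm rd}/m\to\lambda^2/J(c)<\Psi(c).\tag{5.1}
$$
*As $c\to\infty$, the limiting efficiencies of the best rounding and of the exact optimum are, respectively,*
$$
\frac1{cJ(c)}=1-\frac{\langle1/w\rangle}{12c^2}+o(c^{-2}),\qquad\frac{\Psi(c)}{c\lambda^2}=1-\frac{\langle1/w\rangle}{24c^2}+o(c^{-2}).\tag{5.2}
$$

*Proof.* *The approximate design.* This part follows the Carathéodory–Fejér method of Gutknecht and Trefethen (1982). Changing the sign of $\eta$ if necessary, assume $Hv=\lambda v$. With $p^\sharp(z)=z^{s-1}p(1/z)$ and $a(z)=\sum a_lz^l$, this reads
$$
a^\sharp v\equiv\lambda v^\sharp\pmod{z^s}.\tag{5.3}
$$

Suppose that $v(\zeta)=0$ with $|\zeta|\le 1$. If $|\zeta|<1$, let $B_\zeta$ be the Blaschke factor at $\zeta$. From $\lambda=\sum a_l(v^2)_l$ and $v^2=(v/B_\zeta)(vB_\zeta)$ we see that $H$ attains its norm at $v/B_\zeta$. If $|\zeta|=1$, division of (5.3) by $z-\zeta$ shows that $H$ attains its norm at $v/(z-\zeta)$. Both conclusions contradict simplicity. So $v$ has no zero in the closed disc. It has degree $s-1$, because $\lambda v_{s-1}=a_{s-1}v_0$. Hence $w$ is positive and not constant.

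Apply Lemma 3.1 with $G=v^2$ and $d=0$. Call a quantity *negligible* if it is $O(m^{-j})$ for every $j$. For $z=e^{i\theta}$,
$$
\lambda\cos\psi(\theta)=\operatorname{Re}\bigl(z^{-n}\lambda v^\sharp/v\bigr).
$$
By (5.3), the Taylor series of $\lambda v^\sharp/v$ begins with $a^\sharp$, and its coefficients decay geometrically. Keeping its first $n+m$ terms gives a polynomial $r_0\in\eta+\mathcal P_{m-1}$ such that $r_0(\cos\theta)-\lambda\cos\psi(\theta)$ is negligible in $C^2$.

Let $r^*$ be the error of the best uniform approximation, and put $p=r^*-r_0\in\mathcal P_{m-1}$. Since $\|r^*\|_\infty\le\|r_0\|_\infty$, the numbers $(-1)^ip(x_i)$ have a negligible upper bound. A contrast on $m+1$ points alternates in sign, so $\sum|\beta_i|(-1)^ip(x_i)=0$, where all $|\beta_i|$ are of exact order $1/m$. Hence all $p(x_i)$ are negligible.

By (A.1), the node polynomial $\Phi$ is bounded on the circle, and $|\Phi'|\ge m/C$ at the nodes. Lagrange interpolation and Bernstein's inequality now show that $p(\cos\theta)$ is negligible in $C^2$. Consequently $r^*$ has at most one extremal point near each $x_i$, at negligible distance, and no others. By the alternation theorem all $m+1$ of them occur.

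An approximate design is $T$-optimal exactly when it is supported on the extremal points of $r^*$ and its weights $\omega_i$, multiplied by the signs of $r^*$, form a contrast [Dette and Titoff (2009), Theorems 2.1 and 2.2]. It is therefore unique. The contrast is a divided difference and is changed negligibly by negligible shifts of the points. So $\omega_i=(1+o(1))w(\theta_i)/m$ uniformly, with half this value at the endpoints. By (2.1), an exact design on these points has
$$
\Delta=R\Big/\sum_i\omega_i^2/N_i .
$$

*Proof of (5.1).* The integer $j\ge1$ minimizing $(tw)^2/j+j$ is obtained by rounding $tw$ at the thresholds $\sqrt{j(j+1)}$. Choose $t>0$ so that the resulting step function $k$ has mean $c$. Then $k$ attains $J(c)$. Summing the pointwise inequality over the $\theta_i$ gives $\liminf m\sum\omega_i^2/N_i\ge J(c)$ for every allocation. The allocation $N_i=k(\theta_i)$, corrected at $o(m)$ points, attains this bound. This proves the limit.

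By (2.3) with $G=v^2$, we have $\lambda^2/J(c)\le F(k)\le\Psi(c)$. Equality would make $v^2$ a multiple of $DP^k$. Then $k$ would be an integer-valued rational function of $e^{i\theta}$, hence constant, and $v^2$ would be a multiple of $P^k$. This is impossible, since the degrees are $2s-2$ and $s-1$.

*Proof of (5.2).* As $c\to\infty$, consider cosine polynomials $q$ of degree less than $s$ with $q/c\to w$. Let $k$ arise from $q$ by either of the two rounding rules, with $\langle k\rangle=c$, and put $e=k-q$.

Both systems of thresholds are $j+\frac12+O(1/j)$. Since $w'$ has finitely many zeros, $\langle\varphi\exp(2\pi ilq)\rangle\to0$ for continuous $\varphi$ and integers $l\ne0$. Weyl's criterion gives
$$
\langle\varphi e\rangle\to0,\qquad\langle\varphi e^2\rangle\to\langle\varphi\rangle/12.\tag{5.4}
$$
For the minimizer of $J$ we have $q=tw$ with $t=c-\langle e\rangle$, and
$$
J(c)=\frac{c-2\langle e\rangle+\langle e^2/k\rangle}{(c-\langle e\rangle)^2}=\frac1c\Bigl(1+\frac{\langle1/w\rangle}{12c^2}+o(c^{-2})\Bigr).
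$$

For $\Psi$ we use $k=[q]$ with two choices of $q$.

- The first is $q=tw$. Then $F(q)=\lambda^2\langle q\rangle$, and $|P^q|^2$ is proportional to $q$.
- The second is the polynomial in (2.6) for a maximizer $k$. Then $F(q)\le\lambda^2\langle q\rangle$, and $|P^k|^2$ is proportional to $q$. Here $q/c\to w$, because $\|D\|^2=c$, $F(k)\ge(c-1)\lambda^2$, and $\lambda^2$ is simple.

In both cases (5.4) gives $\gamma(k)-\gamma(q)=o(1/c)$. The Hessian of $\log F$ depends only on $\gamma_1,\dots,\gamma_{s-1}$ and stays bounded. Expanding at $q$ in the first case and at $k$ in the second, we obtain from (2.4)
$$
\log\frac{F(k)}{F(q)}=\frac{\langle q\log(1+e/q)\rangle}{\langle q\rangle}+o(c^{-2})=\log\frac c{\langle q\rangle}-\frac{\langle1/w\rangle}{24c^2}+o(c^{-2}).
$$
The first choice gives the required lower bound for $\Psi(c)$, and the second gives the upper bound. $\square$

**Example 5.1.** For $a=(2b,1)$ with $b>0$ we have
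$$
\lambda=b+\sqrt{1+b^2},\qquad w=1+\frac{\cos\theta}{\sqrt{1+b^2}},\qquad\langle1/w\rangle=\frac{\sqrt{1+b^2}}{b}.
$$
At $c=1$ the best rounding has limiting efficiency $1/\langle w^2\rangle=(2+2b^2)/(3+2b^2)$. The exact optimum has limiting efficiency $\Psi_0/\lambda^2$ for $N=n$ and $(1+4b^2)/\lambda^2$ for $N=n+1$. These are the entries of Table 1.

## 6. Concluding remarks and further discussion

The gain over rounding has a simple source. The phase correction in (3.1) shifts the support points so that the coefficients of the contrast adapt to the available integers. As a result, the replication numbers enter through their logarithms and not through their reciprocals.

The larger model need not be a polynomial. As an illustration we take the rational function underlying the Michaelis–Menten and Emax models.

**Theorem 6.1.** *Let $\eta(x)=1/(x_*-x)$, where $x_*=(\zeta+1/\zeta)/2$ with real $0<|\zeta|<1$. Put $w=(1-\zeta^2)/|1-\zeta e^{i\theta}|^2$. If $m\to\infty$ and $N/m\to c\in(1,\infty)$, the efficiency of the exact $T$-optimal design against $\mathcal P_{m-1}$ tends to*
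$$
\frac{1-\zeta^2}{c}\exp\langle w\log k\rangle,\qquad\text{where }k=[tw]\text{ and }\langle k\rangle=c.
$$

*Proof.* After rescaling, $a_l=\zeta^l$ for all $l\ge0$. Deleting the terms with $l\ge s$ changes each of $(\Delta_N/N)^{1/2}$, $R^{1/2}$, $(\Psi(c)/c)^{1/2}$ and $\lambda$ by at most $\sum_{l\ge s}|\zeta|^l$. We may therefore apply Theorem 3.1 and then let $s\to\infty$.

For the infinite sequence, $\lambda=1/(1-\zeta^2)$ and
$$
F(k)=\frac{D(\zeta)^2}{1-\zeta^2}=\frac{\exp\langle w\log k\rangle}{1-\zeta^2}.
$$
The weight $[tw]$ is optimal, because it maximizes $tw\log k-k$ pointwise. $\square$

Our results are asymptotic in the degree. We have not computed the constant in Theorem 3.1, and we do not claim that its rate is sharp. The designs are also local, since they depend on the direction of $a$. For Bayesian and maximin criteria the proof of Theorem 2.1 no longer limits the support to $n+1$ points, and the corresponding exact problems are left open.

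## Appendix: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The estimate for $\psi'$ is immediate. The argument principle and symmetry give $\psi(\pi)=(m+d)\pi$.

Let $z_j$ be the $M=2(m+d)$ points $e^{\pm i\theta_i}$, and put $\Phi(z)=\prod(1-z/z_j)$. Since $\pm1$ are among these points, $z^M\Phi(1/z)=-\Phi(z)$. Let $U(z)=\prod_\zeta(z-\zeta)(1-\zeta z)$, the product being over the zeros of $G$ in the disc. Then $U$ is real and $z^{2d}U(1/z)=U(z)$. The function $E=U/G$ is analytic and has no zeros on $|z|\le e^\tau$.

On the annulus $e^{-\tau}\le|z|\le e^\tau$ define
$$
B(z)=z^{2m}\frac{G(z)}{G(1/z)},\qquad\Lambda(z)=\frac{E(z)(1-B(z))}{\Phi(z)}=\frac{E(z)-z^ME(1/z)}{\Phi(z)}.
$$
On the circle $B=e^{2i\psi}$. The bound on $G'/G$ gives $|B(z)|\le|z|^m$ for $e^{-\tau}\le|z|\le1$, and $B(1/z)=1/B(z)$. So the zeros of $1-B$ in the annulus are exactly the $z_j$, and they are simple. Thus $\Lambda$ is analytic without zeros, and $\Lambda(1/z)=\Lambda(z)$.

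On $|z|=e^{-\tau}$ we have $\log\Lambda=\log(E/\Phi)+\log(1-B)$. The first term is analytic in the open unit disc, and the second is $O(e^{-\sqrt m})$. Hence the Laurent coefficient of $z^{-l}$ in $\log\Lambda$ is $O(e^{-\sqrt m-l\tau})$ for $l\ge1$. By symmetry the same holds for the coefficient of $z^l$. It follows that, on the unit circle,
$$
E(0)\Phi=E\,(1-B)\bigl(1+O(\sqrt m\,e^{-\sqrt m})\bigr).\tag{A.1}
$$
It also follows that the first $s$ Taylor coefficients of $\log\{E/(E(0)\Phi)\}$ are $O(e^{-\sqrt m})$.

The rational function $g=U/(E(0)\Phi)=G\cdot E/(E(0)\Phi)$ therefore has the asserted Taylor coefficients. Write its partial fraction expansion as
$$
g(z)=\sum_j\frac{\mu_jz_j^{-m}}{1-z/z_j}.\tag{A.2}
$$
Comparing coefficients in $g(1/z)=-z^{2m}g(z)$ shows that $\sum\mu_jz_j^l$ vanishes for $|l|<m$ and equals the real number $g_{|l|-m}$ otherwise. So the $\mu_j$ are real and agree at conjugate points. Adding the masses at conjugate points gives a contrast with the values $g_l$ in (2.1).

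Finally, (A.1) and $|B'|=2\psi'$ yield
$$
|\mu_j|=\frac{|U(z_j)|}{|E(0)\Phi'(z_j)|}=(1+O(\varepsilon))\frac{|G(z_j)|}{2m}.\qquad\square
$$

*Proof of Lemma 3.2.* If $\max_{l\le K}|g_l|<1/m$, take $G=0$. Assume the contrary. We shall use conjugate functions to bound a discrepancy, in the manner of Ganelius (1954), and the convexity of the logarithmic energy, which is familiar from Stieltjes' electrostatic problem [Szegő (1975), Section 6.7].

*Step 1: the node polynomial.* The series $g(z)=\sum g_lz^l$ is given by (A.2). Thus $g=U/\Phi$, where $\Phi=\prod(1-z/z_j)$ and $U$ is a polynomial. Since $\beta$ is a contrast, $g=O(z^{-2m})$ at infinity, so $\deg U\le M-2m\le2K$. Moreover
$$
|\mu_j|=|U(z_j)|/|\Phi'(z_j)|.\tag{A.3}
$$

We have $|g_l|\le1$, and the $l$th Taylor coefficients of $\Phi$ and $1/\Phi$ are at most $(M+l)^l$ in modulus. By our assumption, the largest coefficient of $U$ therefore has modulus between $m^{-C}$ and $m^C$. Factorizing $U$ gives $\langle|\log|U||\rangle\le C\log m$.

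From (A.2) we get $\langle|g|^{1/2}\rangle\le CM$, so $\langle\log^+|g|\rangle\le C\log m$. Since $1/\Phi=g/U$ and $\langle\log|\Phi|\rangle=0$,
$$
\langle|\log|\Phi||\rangle\le C\log m.\tag{A.4}
$$

*Step 2: equidistribution.* Delete any set of at most $2K$ nodes. Let $M_1$ nodes remain, with node polynomial $\Phi_1$, which still satisfies (A.4). Write their increasing arguments as $\theta_j=\phi_j+u_j$, where the $\phi_j$ have spacing $2\pi/M_1$ and $\sum u_j=0$. Put $\delta=(\log m/m)^{1/2}$, so that $\varepsilon=\delta\log m$. We claim that
$$
\max|u_j|\le C\delta,\qquad\sum u_j^2\le C\varepsilon.\tag{A.5}
$$

The function $A(\theta)=\operatorname{Im}\log\Phi_1(e^{i\theta})$ is conjugate to $\log|\Phi_1|$. It has slope $M_1/2$ between the nodes and jumps by $-\pi$ at each node. The midpoint of its jump at $\theta_j$ is $M_1u_j/2$.

By Kolmogorov's inequality [Katznelson (2004), Chapter III], the conjugate of $f$ exceeds $t$ in modulus on a set of measure at most $C\langle|f|\rangle/t$. Hence
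$$
\operatorname{meas}\{|A|>t\}\le C(\log m)/t .
$$
If $|A|$ reaches the value $t$, the slope bound shows that $|A|\ge t/2$ on an interval of length $t/M_1$. So $\sup|A|\le Cm\delta$, which gives the first claim. Integrating the distribution function gives $\langle A^2\rangle\le Cm\varepsilon$.

The total increment of $A^3/3$ around the circle is zero, which means that
$$
M_1\langle A^2\rangle=\sum_j\bigl\{(M_1u_j/2)^2+\pi^2/12\bigr\}.
$$
This gives the second claim.

If no node is deleted, symmetry shows that the $\phi_j$ are the midpoints of the arcs $I_j$. This proves the last assertion of the lemma.

*Step 3: zeros of $U$ near the circle.* Go through the zeros $\zeta$ of $U$ at distance less than $\delta$ from the circle, counted with multiplicity. For each one delete the nearest node $z(\zeta)$ not yet deleted. By Step 2, $|z(\zeta)-\zeta|\le C\delta$. Put
$$
U_1=U\big/\prod(1-z/\zeta),\qquad\Phi_1=\Phi\big/\prod(1-z/z(\zeta)).
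$$
Then $U_1/\Phi_1$ equals $g$ times a power series whose coefficients up to order $K$ differ from those of $1$ by $O(\delta)$. On the circle, $m^{-C}\le|U_1|\le m^C$.

Let $z_j$ be a remaining node. For a removed zero $\zeta$, the choice of $z(\zeta)$ gives
$$
\frac{|z_j-z(\zeta)|}{|z_j-\zeta|}\le1+\min\Bigl(1,\frac{C\delta}{|z_j-\zeta|}\Bigr).
$$
For a zero $\zeta$ of $U_1$ and $z\in I_j$, we have $|z_j-\zeta|\ge\delta$ and $|z-\zeta|/|z_j-\zeta|\le1+C\delta/|z_j-\zeta|$.

With $\ell_j=\log(M_1/|\Phi_1'(z_j)|)$, formula (A.3) therefore implies, for $z\in I_j$,
$$
|U_1(z)|\exp(\ell_j-e_j)\le M|\mu_j|,\qquad e_j=C\delta+C\sum_{U(\zeta)=0}\min\Bigl(1,\frac\delta{|z_j-\zeta|}\Bigr).\tag{A.6}
$$
In particular $\ell_j\le C\log m$. By Step 2, a disc of radius $t\ge\delta$ contains $O(mt)$ nodes, so $M^{-1}\sum e_j\le C\varepsilon$.

*Step 4: convexity.* With periodic numbering of the remaining nodes,
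$$
\ell_j=\log M_1-\sum_{l=j+1}^{j+M_1-1}\log\Bigl(2\sin\frac{\theta_l-\theta_j}2\Bigr).
$$
This is a convex function of the ordered angles, and it vanishes when they are equally spaced. It lies above its tangent plane at that configuration:
$$
\ell_j\ge h_j:=\frac12\sum_{l\ne j}u_l\cot\frac{\phi_j-\phi_l}2 .\tag{A.7}
$$
We have $\sum h_j=0$ and $h_j\le C\log m$. Hence $M^{-1}\sum|h_j|\le C\log m$.

For $1\le p\le K$, the identity $\sum_{l=1}^{M_1-1}\cot(\pi l/M_1)\sin(2\pi pl/M_1)=M_1-2p$ gives
$$
\frac2{M_1}\sum_jh_je^{-ip\phi_j}=-i\Bigl(1-\frac{2p}{M_1}\Bigr)\sum_ju_je^{-ip\phi_j}=\frac1p\sum_je^{-ip\theta_j}+O(\varepsilon).\tag{A.8}
$$
The last equality follows from Taylor's formula and (A.5). The main term on the right is the $p$th Taylor coefficient of $-\log\Phi_1$.

*Step 5: the analytic function.* Define a step function $\chi$ by $\chi=h_j-e_j$ on the arc $I_j$ of each remaining node. On the arcs of the deleted nodes put $\chi=-C'\log m$, with $C'$ so large that $|U_1|e^\chi\le1/m$ there. Let
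$$
\Omega(z)=\exp\Bigl(\langle\chi\rangle+2\sum_{p\ge1}\langle\chi e^{-ip\theta}\rangle z^p\Bigr),\qquad G=U_1\Omega .
$$
Then $\Omega$ is bounded and $|\Omega|=e^\chi$ on the circle. By (A.6) and (A.7), $|G|\le\max(Y,1/m)$.

Each arc $I_j$ of a remaining node lies within distance $C\delta$ of $e^{i\phi_j}$. Combining (A.8) with the bounds on $\sum|h_j|$ and $\sum e_j$, we see that the Taylor coefficients of $\log(\Omega\Phi_1)$ up to order $K$ are $O(\varepsilon)$.

By Step 3, $G=(U_1/\Phi_1)(\Omega\Phi_1)$ is thus $g$ times a power series whose coefficients up to order $K$ differ from those of $1$ by $O(\varepsilon)$. Since $|g_l|\le1$, the lemma follows. $\square$

## References

Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. *Biometrika* **62** 57–70.

Brown, J. E. (1985). On a coefficient problem for nonvanishing $H^p$ functions. *Complex Variables Theory Appl.* **4** 253–265.

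Dette, H., Melas, V. B. and Shpilev, P. (2012). $T$-optimal designs for discrimination between two polynomial models. *Ann. Statist.* **40** 188–205.

Dette, H., Melas, V. B. and Shpilev, P. (2013). Robust $T$-optimal discriminating designs. *Ann. Statist.* **41** 1693–1715.

Dette, H., Melas, V. B. and Shpilev, P. (2017). $T$-optimal discriminating designs for Fourier regression models. *Comput. Statist. Data Anal.* **113** 196–206.

Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *Ann. Statist.* **37** 2056–2082.

Gaffke, N. (1987). On $D$-optimality of exact linear regression designs with minimum support. *J. Statist. Plann. Inference* **15** 189–204.

Gaffke, N. and Krafft, O. (1982). Exact $D$-optimum designs for quadratic regression. *J. Roy. Statist. Soc. Ser. B* **44** 394–397.

Ganelius, T. (1954). Sequences of analytic functions and their zeros. *Ark. Mat.* **3** 1–50.

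Gutknecht, M. H. and Trefethen, L. N. (1982). Real polynomial Chebyshev approximation by the Carathéodory–Fejér method. *SIAM J. Numer. Anal.* **19** 358–371.

Hummel, J. A., Scheinberg, S. and Zalcman, L. (1977). A coefficient problem for bounded nonvanishing functions. *J. Analyse Math.* **31** 169–190.

Imhof, L., López-Fidalgo, J. and Wong, W. K. (2001). Efficiencies of rounded optimal approximate designs for small samples. *Statist. Neerlandica* **55** 301–318.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge Univ. Press.

Kiefer, J. and Studden, W. J. (1976). Optimal designs for large degree polynomial regression. *Ann. Statist.* **4** 1113–1123.

Pukelsheim, F. and Rieder, S. (1992). Efficient rounding of approximate designs. *Biometrika* **79** 763–770.

Studden, W. J. (1980). $D_s$-optimal designs for polynomial regression using continued fractions. *Ann. Statist.* **8** 1132–1141.

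Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

Theil, H. and Schrage, L. (1977). The apportionment problem and the European Parliament. *European Economic Review* **9** 247–263.

Yue, Y., Vandenberghe, L. and Wong, W. K. (2019). $T$-optimal designs for multi-factor polynomial regression models via a semidefinite relaxation method. *Stat. Comput.* **29** 725–738.
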